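# A One-Draw Proof of the General Framework for Per-record Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-record differential privacy (PrDP) lets the privacy budget of a record depend on its content, so the budgets themselves must be protected. Chen, Sun, Xu and Dong proved that any standard DP mechanism can be converted into a PrDP mechanism whose error is governed by the smallest budget present in the dataset. Their proof partitions the domain and builds a counting protocol from noisy counts at many scales. We obtain the same guarantee more directly. Once each record is weighted by its own budget, the threshold needed for the conversion is an approximate quantile, and one draw from the exponential mechanism finds it. The proof uses no tail bound, parallel composition or geometric series, and it invokes no earlier result. It also bounds the total budget of the removed records, which is stronger than bounding their number.

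## 1 Introduction

*Differential privacy* (DP) [2] limits the influence of every record on a released result through one parameter $\varepsilon$. Some records need more protection than others: a bank may want to guard large accounts more carefully than small ones. *Per-record DP* (PrDP) [3, 4] therefore gives each record $r$ its own budget $\mathcal E(r)\in[\check\varepsilon,\hat\varepsilon]$. Running a DP mechanism with budget $\check\varepsilon$ is always safe, but $\check\varepsilon$ can be far below $\varepsilon_{\min}(D)$, the smallest budget that occurs in the dataset $D$.

The main theorem of Chen, Sun, Xu and Dong [1, Section 6] shows that $\varepsilon_{\min}(D)$ can essentially take the place of $\check\varepsilon$. Their framework selects a threshold $\tau$, removes the records with smaller budgets, and runs the given DP mechanism on the rest with budget $\tau/2$. The work lies in selecting $\tau$.

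**Challenge 1 (Utility).** The threshold must be at least $\varepsilon_{\min}(D)/2$, yet few records may fall below it.

**Challenge 2 (Privacy).** The selection may spend only $\mathcal E(r)/2$ on a record $r$, although the budgets present in $D$ are secret.

In [1], both challenges are met by a counting protocol. It cuts the budget range into $K=\lceil\log_2(\hat\varepsilon/\check\varepsilon)\rceil$ parts and gives each part its own count, noise scale and stopping test.

**Problem Statement.** Can the general framework be established directly, without this protocol and the lemmas that support it?

### 1.1 Our Results

We show that it can. The idea is to measure a set of records by its *total budget* instead of its size. A record $r$ changes any such total by at most $\mathcal E(r)$, which is exactly the scale that PrDP permits. One score, at one scale, then serves all records.

- **General problems under PrDP.** Theorem 5.1 gives the guarantee of [1] for every budget function, query and DP mechanism, with the same parameters. Its proof starts from the definitions.
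- **A stronger bound on what is removed.** With probability at least $1-\beta$, the removed records have total budget below $8\ln(2K/\beta)$. Dividing by $\varepsilon_{\min}(D)$ gives the bound of [1] on their number.
- **Basic counting under PrDP.** The counting guarantee, on which [1] builds the framework, becomes a corollary.

| Step | Proof in [1] | This proof |
|---|---|---|
| Selecting $\tau$ | $K$ noisy counts and $K$ tests | One draw |
| Privacy of $\tau$ | Laplace mechanism, parallel composition, post-processing | One ratio of probabilities |
| Failure probability | Tail bound for all $K$ counts | One good threshold outweighs all bad ones |
| Number of removed records | Empty and light parts, then a geometric series | Division by $\varepsilon_{\min}(D)$ |

*Table 1. Ingredients of the two proofs. The step after the selection is the same in both.*

The theorem in [1] is phrased for a particular algorithm, and our simplification comes from replacing its selection step. To cover that phrasing as well, Appendix A verifies the original selection step. The appendix condenses the argument of [1], and Theorem 5.1 does not depend on it. The local-model extension in [1] is a separate result that we do not treat.

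## 2 Related Work

Record-specific budgets were studied by Alaggan et al. [3], Seeman et al. [4], and Jorgensen et al. [5]. Discarding the records below a threshold and applying a DP mechanism to the rest already appears as a baseline in [5]. Cyffers and Ziani [9] analyze this rule for mean estimation. Chaudhuri and Courtade [6] treat secret budgets and express the privacy requirement through a budget-weighted distance between datasets.

The closest work is [1], from which we take the theorem, the dyadic thresholds and the even split of the budget between two steps. Dong and Ge [7] later used noisy counts on exponentially growing budget ranges for Gaussian mean estimation. They also measure the deleted records by their total budget, which they bound polylogarithmically. Ding, Chen and Dong [8] give a framework for simultaneous record-level and user-level budgets, with a Laplace-based selection of the threshold.

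Our tools are classical. The exponential mechanism and its analysis are due to McSherry and Talwar [10]. Its use for quantiles and interior points, including the score that takes the smaller of two one-sided ranks, is standard; see [12, 13]. Aiming logarithmically far from an extreme value is also the idea of the shifted inverse mechanism [14]. Scores that add up individual budgets appear in [5], and Cummings and Durfee [11] show that scores of bounded individual sensitivity give personalized privacy. Our contribution is the observation that one budget-weighted quantile replaces the whole selection argument of [1].

## 3 Preliminary

### 3.1 Notation

A dataset is a finite multiset of records from a domain $\mathcal R$. In [1] the domain is $[U]^d$, but here it may be arbitrary. We write $D\sim_r\bar D$ if one of the two datasets is obtained from the other by inserting $r$. A query $Q$ is any real-valued function of datasets.

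### 3.2 Per-record Differential Privacy

Fix a public privacy budget function $\mathcal E:\mathcal R\to[\check\varepsilon,\hat\varepsilon]$ with $\check\varepsilon>0$. Let $\varepsilon_{\min}(D)=\min_{r\in D}\mathcal E(r)$, and let $\varepsilon_{\min}(\emptyset)=\hat\varepsilon$.

**Definition 3.1** (PrDP). A mechanism $\mathcal A$ is $\mathcal E$-PrDP if, for all $D\sim_r\bar D$ and all measurable sets $Y$,
$$\Pr[\mathcal A(D)\in Y]\le e^{\mathcal E(r)}\Pr[\mathcal A(\bar D)\in Y].$$

Standard $\varepsilon$-DP is the case $\mathcal E\equiv\varepsilon$. That case needs no conversion, so we assume $\check\varepsilon<\hat\varepsilon$.

### 3.3 DP Mechanisms and Their Errors

A *DP mechanism for $Q$* is a family $\mathcal M(\cdot,\varepsilon,\beta)$ of $\varepsilon$-DP mechanisms together with an error bound:
$$\Pr\big[\,|\mathcal M(D,\varepsilon,\beta)-Q(D)|>\mathrm{Err}_{\mathcal M}(D,\varepsilon,\beta)\,\big]\le\beta .$$
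The bound is understood to be non-increasing in $\varepsilon$. The proof in [1] relies on the same convention when it replaces the selected budget by $\varepsilon_{\min}(D)/4$. Nothing is assumed about the dependence on $D$.

## 4 Straw-man Selection

This section is motivation only. We want a threshold with some records at or near it and few records below it, that is, a low quantile of the budgets in $D$. The usual private quantile algorithm scores a candidate by counting the records on either side. Any record can change a count by $1$, however small its budget. The algorithm would therefore have to run with budget about $\check\varepsilon$, and its error bound would scale with $1/\check\varepsilon$.

In [1], the remedy is to keep the counts and vary the noise across the domain. We instead rescale the contribution of each record.

## 5 A General Framework for PrDP

### 5.1 Budget-Weighted Threshold Selection

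The candidate thresholds and the one parameter of the algorithm are
$$T=\{\check\varepsilon,\,2\check\varepsilon,\,4\check\varepsilon,\dots\}\cap[\check\varepsilon,\hat\varepsilon),\qquad c=8\ln\frac{2K}{\beta},$$
where $K=|T|=\lceil\log_2(\hat\varepsilon/\check\varepsilon)\rceil$. A threshold $t<\hat\varepsilon$ keeps the dataset $D_t=\{r\in D:\mathcal E(r)\ge t\}$ and removes the total budget
$$W_D(t)=\sum_{r\in D:\ \mathcal E(r)<t}\mathcal E(r).$$
For $t\ge\hat\varepsilon$, set $W_D(t)=\infty$. We want a threshold $t\in T$ with two properties:

(i) $W_D(t)<c$, so that little is removed;

(ii) $W_D(2t)>0$, so that $t$ is not too small.

Together they say exactly that the score
$$s_D(t)=\min\{\,c-W_D(t),\ W_D(2t)\,\}$$
is positive.

> **Algorithm 1: One-Draw PrDP Framework**
>
> **Input:** budget function $\mathcal E$, dataset $D$, failure rate $\beta$, DP mechanism $\mathcal M$.
>
> 1. Draw $\tau\in T$, where $t$ has probability $p_D(t)=e^{s_D(t)/4}\big/\sum_{u\in T}e^{s_D(u)/4}$.
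> 2. Return $\widetilde Q(D)=\mathcal M(D_\tau,\ \tau/2,\ \beta/2)$.

Using prefix sums, line 1 takes $O(|D|+K)$ operations on real numbers.

### 5.2 Privacy and Utility

**Theorem 5.1.** *Let $\mathcal E$ be any privacy budget function, $\beta\in(0,1)$, and $\mathcal M$ any DP mechanism for a query $Q$. Algorithm 1 is $\mathcal E$-PrDP, even if $\tau$ is released. For every $D$, with probability at least $1-\beta$, we have $\tau\ge\varepsilon_{\min}(D)/2$ and*
$$|\widetilde Q(D)-Q(D)|\le|Q(D)-Q(D')|+\mathrm{Err}_{\mathcal M}\big(D',\ \varepsilon_{\min}(D)/4,\ \beta/2\big),$$
*where $D'=D_\tau$ is obtained from $D$ by removing records of total budget less than $8\ln(2K/\beta)$. In particular,*
$$|D\setminus D'|<\frac{8\ln(2K/\beta)}{\varepsilon_{\min}(D)}=O\!\left(\frac1{\varepsilon_{\min}(D)}\log\frac{\log(\hat\varepsilon/\check\varepsilon)}{\beta}\right).$$

As usual, logarithms inside $O(\cdot)$ are read as being at least $1$.

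**Proof.** *Privacy.* Let $D\sim_r\bar D$ and $t\in T$. Each sum defining $W$ changes by at most $\mathcal E(r)$ between the two datasets, and hence so does each score. The numerator and the denominator of $p_D(t)$ thus each change by a factor of at most $e^{\mathcal E(r)/4}$, so
$$p_D(t)\le e^{\mathcal E(r)/2}\,p_{\bar D}(t).\tag{1}$$
If $\mathcal E(r)<t$, then $D_t=\bar D_t$. Otherwise $D_t\sim_r\bar D_t$ and $t/2\le\mathcal E(r)/2$. In both cases, for any measurable set $Y_t$,
$$\Pr[\mathcal M(D_t,t/2,\beta/2)\in Y_t]\le e^{\mathcal E(r)/2}\Pr[\mathcal M(\bar D_t,t/2,\beta/2)\in Y_t].\tag{2}$$
Multiplying (1) by (2) and summing over $t$ shows that the pair $(\tau,\widetilde Q(D))$ is $\mathcal E$-PrDP.

*Selection.* Let $t^*$ be the largest $t\in T$ with $W_D(t)\le c/2$. It exists because $W_D(\check\varepsilon)=0$. We have $W_D(2t^*)>c/2$, by maximality if $2t^*\in T$, and because $2t^*\ge\hat\varepsilon$ otherwise. Hence $s_D(t^*)\ge c/2$, and the denominator of $p_D$ is at least $e^{c/8}=2K/\beta$. Each of the at most $K$ thresholds with $s_D(t)\le0$ has numerator at most $1$. Therefore
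$$\Pr[s_D(\tau)\le0]\le\beta/2.$$

*Error.* Suppose that $s_D(\tau)>0$, so that $\tau$ satisfies (i) and (ii). By (i),
$$\varepsilon_{\min}(D)\cdot|D\setminus D_\tau|\le W_D(\tau)<c.$$
By (ii), either some record has budget below $2\tau$, or $2\tau\ge\hat\varepsilon$. In both cases $\tau/2\ge\varepsilon_{\min}(D)/4$. Conditioned on any such $\tau$, the error bound of $\mathcal M$ gives
$$|\widetilde Q(D)-Q(D_\tau)|\le\mathrm{Err}_{\mathcal M}\big(D_\tau,\ \varepsilon_{\min}(D)/4,\ \beta/2\big)$$
except with probability $\beta/2$. The two failure probabilities add up to at most $\beta$, and the triangle inequality finishes the proof. $\square$

### 5.3 Basic Counting and Distinct Count

Suppose that one record changes $Q$ by at most $1$, as for basic counting and distinct count. The Laplace mechanism $Q(D)+\mathrm{Lap}(1/\varepsilon)$ is then $\varepsilon$-DP [2], with $\mathrm{Err}_{\mathcal M}(D,\varepsilon,\beta)=\ln(1/\beta)/\varepsilon$. Also $|Q(D)-Q(D')|\le|D\setminus D'|$. By Theorem 5.1, with probability at least $1-\beta$ we have $\tau\ge\varepsilon_{\min}(D)/2$ and
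$$|\widetilde Q(D)-Q(D)|\le\frac{8\ln(2K/\beta)+4\ln(2/\beta)}{\varepsilon_{\min}(D)}\le\frac{12\ln(2K/\beta)}{\varepsilon_{\min}(D)} .$$
This is the guarantee of the counting theorem in [1, Section 5].

## 6 Conclusion & Future Work

When records are weighted by their budgets, the privacy requirement becomes a bound on how far a score can move, and the two utility requirements become the positivity of that score. The general PrDP framework then follows from one draw. Computing the score requires a trusted curator, and it would be interesting to find an equally direct selection rule in the local model.

## Appendix A: Details for the Original Selection Step

This appendix restates the argument of [1] in our notation. For $t\in T$, let $n_t$ count the records of $D$ with budget in $(t,2t]$, where the first interval also includes $\check\varepsilon$. Put $\lambda=\ln(2K/\beta)$, and let the $Z_t$ be independent with density $e^{-|z|}/2$. After rescaling, the algorithm of [1, Section 6] takes $\tau$ to be the first $t$ with
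$$t\,n_t/2+Z_t\ge\lambda ,$$
or $\max T$ if there is none. It keeps the parts with $t\ge\tau$ and runs $\mathcal M$ on them with parameters $\tau/2$ and $\beta/2$.

*Privacy.* A record $r$ shifts only one of the numbers $t\,n_t/2$, and it does so by $t/2\le\mathcal E(r)/2$. The joint density of the noisy values thus changes by a factor of at most $e^{\mathcal E(r)/2}$, which gives (1) for the law of $\tau$. Only records with budget at least $\tau$ are kept, so (2) holds as before.

*Utility.* Since $\Pr[|Z_t|\ge\lambda]=\beta/(2K)$, with probability at least $1-\beta/2$ all $|Z_t|$ are below $\lambda$. On this event, a part that passes its test is nonempty. Together with $2\max T\ge\hat\varepsilon$, this gives $\tau\ge\varepsilon_{\min}(D)/2$. A part that fails has $n_t<4\lambda/t$, and a nonempty part has $t\ge\varepsilon_{\min}(D)/2$. The number of removed records is therefore at most
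$$\sum_{t\in T,\ t\ge\varepsilon_{\min}(D)/2}\frac{4\lambda}{t}\le\frac{16\lambda}{\varepsilon_{\min}(D)} .$$
The error bound follows as in the last lines of the proof of Theorem 5.1.

*Comparison.* This selection step does not satisfy the total-budget bound of Theorem 5.1 when $K$ is large. Take $\hat\varepsilon=1$ and $\check\varepsilon=2^{-K}$, and let $D$ contain $1/t$ records of budget $3t/2$ for each $t\in T$. Each test passes with probability $\tfrac12e^{1/2-\lambda}<\beta/(2K)$. With probability at least $1-\beta/2$, no test passes and the removed budget is $3(K-1)/2$. This is linear in $K$, whereas the bound for Algorithm 1 is logarithmic.
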